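\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{openproblem}{Open Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\D}{\mathsf D}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\tn}{tn}

\title{\bf The exact reverse isoperimetric profile of parallel sets\\ with applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $r$-parallel set is a union of balls of radius $r$. If such a set in $\R^d$ has volume $V$, its surface area is known to be at most $dV/r$. We determine the exact maximum for every $V$ and every $d\ge2$. The maximizers are precisely the finite unions in which at most one pair of balls overlaps. The same holds in hyperbolic space, and on the sphere whenever such a configuration fits. We also prove a dimension-free stability theorem for the bound $dV/r$ with the best constant, solve the corresponding problem for cubes, and obtain two sharp reverse Brunn--Minkowski inequalities. As an application, we find the slowest rate at which Gaussian noise can reduce the success probability of an optimal test between many hypotheses.
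\end{abstract}

\section{Introduction}

How much surface area can a union of balls of radius $r$ have when its volume is prescribed? The question of how little it can have is settled by the isoperimetric inequality, because a large ball is a union of small ones. This paper answers the first question, for the following notion of surface area.

\begin{definition}
Let $A\subseteq\R^d$ be nonempty and compact, and let $K$ be a convex body with the origin in its interior. The $r$-parallel set of $A$ with respect to $K$ is the Minkowski sum $A\oplus rK$. Its $K$-surface area is
\begin{equation}\label{eq:area}
\lambda_K(\partial(A\oplus rK)):=\limsup_{R\downarrow r}\frac{\lambda(A\oplus RK)-\lambda(A\oplus rK)}{R-r},
\end{equation}
where $\lambda$ is Lebesgue measure. For the Euclidean unit ball $B$ we write $A_r:=A\oplus rB$ and $\lambda(\partial A_r):=\lambda_B(\partial A_r)$.
\end{definition}

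Compactness costs nothing: finite volume forces $A$ to be bounded, and closing $A$ changes none of these volumes \cite[Section 2]{FM}.

Jog \cite{Jog} raised the reverse isoperimetric problem for parallel sets, with applications to learning theory in view, and proved that $\lambda(\partial A_r)\le 2^{2d-1}d\,\lambda(A_r)/r$. Nayar \cite{Nay} removed the exponential factor:
\begin{equation}\label{eq:linear}
\lambda_K(\partial(A\oplus rK))\le\frac dr\,\lambda(A\oplus rK).
\end{equation}
This is the infinitesimal form of the monotonicity of $r^{-d}\lambda(A\oplus rK)$, which comes from the work of Kneser \cite{Kne} and Stach\'o \cite{Sta}; see Fradelizi and Marsiglietti \cite{FM}.

The constant in \eqref{eq:linear} cannot be lowered, so the problem may appear closed. However, the examples showing this are disjoint unions of balls, whose volumes form a discrete set. What is the best shape with the volume of one and a half balls, or of a hundred and a half? To our knowledge this has not been considered. For instance, take $d=2$, $r=1$ and area $3\pi/2+1$. A disc of this area has perimeter about $8.47$, and the parallel set of a segment has about $8.85$. Two unit discs with centers $\sqrt2$ apart have perimeter $3\pi\approx9.42$, while \eqref{eq:linear} allows $3\pi+2$. One might hope to close the gap with many discs, a scalloped boundary, or holes. We show that nothing beats $3\pi$.

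Exact solutions are known for several neighboring classes. Howard and Treibergs \cite{HT} showed that a smooth peanut is optimal among planar topological discs with bounded curvature and small area. Chernov, Drach, and Tatarko \cite{CDT} showed that the parallel set of a segment is optimal among convex bodies in which a ball of given radius rolls freely. For \emph{intersections} of balls of radius $r$, Borisenko conjectured that the intersection of two balls is optimal. This was proved in the plane by Borisenko and Drach \cite{BD}, and recently in all dimensions and all spaces of constant curvature by Drach and Tatarko \cite{DT}. Our main theorem is the counterpart for \emph{unions}, where there is no convexity, no two-sided curvature bound, and no control of the topology.

\begin{definition}
Two distinct points form a \emph{close pair} if their distance is less than $2r$. A compact set is \emph{$r$-standard} if it contains at most one close pair.
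\end{definition}

An $r$-standard set is finite. Its parallel set consists of nonoverlapping balls and at most one ``peanut'' made of two balls. Every volume $V\ge\lambda(rB)$ arises in this way.

\begin{result}[Formal statements in Theorems \ref{thm:main} and \ref{thm:curved}]
Let $d\ge2$. In Euclidean or hyperbolic space, $A_r$ has the largest surface area among $r$-parallel sets of its volume if and only if $A$ is $r$-standard. On the unit sphere this holds for $r<\pi/2$ at every volume realized by an $r$-standard set.
\end{result}

In the plane, the result says that the area $V$ and perimeter $S$ of a union of unit discs satisfy
\begin{equation}\label{eq:plane}
V\ge \frac S2+\Big|\sin\frac S2\Big|.
\end{equation}
This mirrors the inequality $V\ge S/2-\sin(S/2)$ of \cite{BD} for intersections.

The gain over \eqref{eq:linear} is a periodic function of the volume, so it is relatively small for large sets. The proof also yields a gain that grows with the distance from a packing.

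\begin{result}[Formal statement in Theorem \ref{thm:stable}]
The deficit $d\lambda(A_r)-r\lambda(\partial A_r)$ is at least $c_d$ times the $L^1$ distance from $\ind_{A_r}$ to the finite sums of indicators of balls of radius $r$. We identify the best constant $c_d$, which is at least $\log2$ in every dimension.
\end{result}

\begin{result}[Formal statement in Theorem \ref{thm:cube}]
For parallel sets with respect to the cube, the maximum is attained by disjoint cubes together with at most one pair overlapping at a corner. The resulting bound holds for every convex body $K$ of the same volume as the cube.
\end{result}

The proofs add one ball at a time, a device familiar from the perimeter-to-area problem for unions of squares \cite{HMMS}. The main new step, Proposition \ref{prop:lens}, shows that the part of a new ball that is already covered has at least the surface area of the two-ball lens of the same volume. It rests on a reflection argument.

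Section \ref{sec:puzzle} introduces the reflection and the summation through two planar puzzles. Sections \ref{sec:euclid} and \ref{sec:curved} treat flat and curved spaces. Section \ref{sec:bm} contains the reverse Brunn--Minkowski inequalities, Section \ref{sec:test} the application to testing, and Section \ref{sec:end} some open problems.

\paragraph{Notation:}
\begin{itemize}
\item The dimension is $d\ge2$. The closed ball with center $x$ and radius $r$ is $B(x;r)$. The unit ball $B$ has interior $B^\circ$, volume $\omega_d$, and surface area $\Omega_d=d\omega_d$. The cube $[-1,1]^d$ is $C$.
\item $\cH$ is $(d-1)$-dimensional Hausdorff measure. The De Giorgi perimeter of $E$ is $P(E)$, and its perimeter inside $U$ is $P(E;U)$.
\item $N_A(r):=\lambda(A\oplus rK)/\lambda(rK)$ is the volume measured in copies of $rK$. Unless stated otherwise, $K=B$.
\item For a function $f$ of the radius, $\D f(r):=\liminf_{R\downarrow r}r\,\frac{f(r)-f(R)}{R-r}$. This equals $-rf'(r)$ when $f$ is differentiable. The operator $\D$ is superadditive, and a continuous $f$ with $\D f\ge0$ everywhere is nonincreasing. By \eqref{eq:area},
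\begin{equation}\label{eq:deficit}
\D N_A(r)=\frac{d\,\lambda(A\oplus rK)-r\,\lambda_K(\partial(A\oplus rK))}{\lambda(rK)}.
\end{equation}
\end{itemize}

\section{Two puzzles in $\R^2$}\label{sec:puzzle}

\paragraph{B-Puzzle:} A finite union of unit discs is seen through a circular window of radius one. Show that the visible part of its boundary is no longer than the covered part of the window frame. That is, if $A$ is finite, $0\notin A$, and
\begin{equation}\label{eq:GS}
\Gamma:=\{x:\|x\|<1=\dist(x,A)\},\qquad \Sigma:=\{x:\dist(x,A)<1=\|x\|\},
\end{equation}
show that $\cH(\Gamma)\le\cH(\Sigma)$.

\paragraph{Solution:} The sets $\Gamma_a:=\Gamma\cap\partial B(a;1)$, for $a\in A$, cover $\Gamma$. Put
\[
f_a(x):=\frac{\|x\|^2-\|x-a\|^2}2=\langle x,a\rangle-\frac{\|a\|^2}2,\qquad R_ax:=x-\frac{2f_a(x)}{\|a\|^2}\,a .
\]
Then $R_a$ is the reflection that exchanges $0$ and $a$. If $x\in\Gamma_a$, the point $y=R_ax$ satisfies $\|y\|=1$ and $\|y-a\|=\|x\|<1$. Hence $R_a\Gamma_a\subseteq\Sigma$, and $f_a>0$ on $R_a\Gamma_a$. Since reflections preserve $\cH$, it suffices to show that the sets $R_a\Gamma_a$ are pairwise disjoint.

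Suppose $y\in R_a\Gamma_a\cap R_b\Gamma_b$, and let $p=f_a(y)>0$ and $q=f_b(y)>0$. The point $x=R_ay$ lies in $\Gamma_a$, so it is at least as far from $b$ as from $a$. Therefore
\[
q-\frac{2p\langle a,b\rangle}{\|a\|^2}=f_b(x)\le f_a(x)=-p .
\]
Rearranging, and then exchanging the roles of $a$ and $b$, we get
\[
(p+q)\|a\|^2\le2p\langle a,b\rangle,\qquad (p+q)\|b\|^2\le2q\langle a,b\rangle .
\]
The sum of these inequalities is $(p+q)\|a-b\|^2\le0$. Thus $a=b$. \hfill$\square$

\paragraph{C-Puzzle:} Finitely many axis-parallel squares of side one cover an area of $7/4$. Inequality \eqref{eq:linear} bounds the perimeter of their union by $7$. Show that it is at most $6$.

\paragraph{Solution:} Lay down the $n$ squares in turn. Let $F_j$ be the part of the $j$th square that is already covered, and let $w_j$ be its area. This square increases the perimeter by at most $4-P(F_j)$. A region with axis-parallel sides whose projections on the axes have lengths $p$ and $q$ has area at most $pq$ and perimeter at least $2(p+q)$. Hence $P(F_j)\ge4\sqrt{w_j}$.

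The vector $(w_j)$ lies in the polytope defined by $0\le w_j\le1$ and $\sum w_j=n-7/4$. The concave function $\sum\sqrt{w_j}$ is smallest at a vertex, where $n-2$ coordinates equal $1$, one equals $1/4$, and one equals $0$. The perimeter is therefore at most $4n-4(n-3/2)=6$. Two squares overlapping in a square of side $1/2$ give equality. \hfill$\square$

\section{Exact reverse Euclidean isoperimetric inequality for parallel sets}\label{sec:euclid}

We begin with two balls. For $0\le s\le1$, let
\[
\phi(s):=\frac{2\omega_{d-1}}{\omega_d}\int_0^s(1-t^2)^{(d-1)/2}\,dt ,
\]
which increases from $0$ to $1$. Two unit balls with centers $2s$ apart intersect in a lens of volume $\ell(s):=\omega_d(1-\phi(s))$. The lens is bounded by two caps, each of area $\sigma(s):=\cH(\{x\in\partial B:x_1>s\})$. Define $1$-periodic functions $g$ and $h$ on $\R$ by
\begin{equation}\label{eq:gh}
g(\phi(s)):=s\phi'(s),\qquad h(1-w):=d\big(w^{1-1/d}-w\big),\qquad s,w\in[0,1].
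\end{equation}

\begin{lemma}\label{lem:subadd}
Each $f\in\{g,h\}$ is continuous, vanishes on the integers, and is strictly concave on $[0,1]$. Any $1$-periodic $f$ with these properties is nonnegative and satisfies $f(x+y)\le f(x)+f(y)$, with strict inequality unless $x$ or $y$ is an integer.
\end{lemma}

\begin{proof}
Among the first claims, only the concavity of $g$ needs a calculation. For $0<s<1$,
\[
g'(\phi(s))=1+\frac{s\phi''(s)}{\phi'(s)}=1-\frac{(d-1)s^2}{1-s^2},
\]
which is strictly decreasing. For subadditivity we may assume $x,y\in(0,1)$. If $x+y\le1$, strict concavity gives $f(x)>\frac x{x+y}f(x+y)$ and $f(y)>\frac y{x+y}f(x+y)$, and we add these. If $x+y>1$, apply the same argument to $t\mapsto f(1-t)$ at $1-x$ and $1-y$.
\end{proof}

\begin{lemma}\label{lem:finite}
If $A$ is finite, then $r\mapsto\lambda(A_r)$ is continuously differentiable on $(0,\infty)$, with derivative $\cH(\{x:\dist(x,A)=r\})$. If also $0\notin A$, then the derivative of $r\mapsto\lambda(A_r\cap rB)$ at $r=1$ is $\cH(\Gamma)+\cH(\Sigma)$, with $\Gamma$ and $\Sigma$ as in \eqref{eq:GS}.
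\end{lemma}

\begin{proof}
By the coarea formula, $\lambda(A_r)$ is the integral of the areas of the level sets of $\dist(\cdot,A)$. Distinct spheres meet in $\cH$-null sets, so
\[
\cH(\{\dist(\cdot,A)=r\})=r^{d-1}\sum_{a\in A}\cH\big(\{u\in\partial B:\|a+ru-b\|>r\text{ for all }b\in A\setminus\{a\}\}\big).
\]
For the same reason, dominated convergence shows that this is continuous in $r$. For the second claim, write
\[
\lambda(A_r\cap rB)=\lambda(A_r)+\lambda(rB)-\lambda((A\cup\{0\})_r).
\]
Up to null sets, the level set of $A\cup\{0\}$ at $r=1$ is obtained from that of $A$ by deleting $\Gamma$ and adding $\partial B\setminus\Sigma$.
\end{proof}

\begin{proposition}\label{prop:reflect}
If $A\subseteq\R^d\setminus\{0\}$ is finite, then $\cH(\Gamma)\le\cH(\Sigma)$.
\end{proposition}

\begin{proof}
The solution of the B-Puzzle makes no use of the dimension.
\end{proof}

The next proposition plays the role of the bound $P(F_j)\ge4\sqrt{w_j}$ in the C-Puzzle. Applying the isoperimetric inequality directly to the covered region would compare it with a ball, which is too weak. We first complete the region to a set that is a ball in the extremal case.

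\begin{proposition}\label{prop:lens}
Let $A\subseteq\R^d\setminus\{0\}$ be finite, let $F:=A_1\cap B$, and define $s\in[0,1]$ by $\lambda(F)=\ell(s)$. Then
\[
\cH(\Gamma)+\cH(\Sigma)\ge2\sigma(s).
\]
\end{proposition}

\begin{proof}
The case $s=1$ is trivial. If $s=0$, the closed set $A_1$ contains $B$, so $\cH(\Sigma)=\Omega_d=2\sigma(0)$. Assume $0<s<1$.

We symmetrize $F$ and attach part of a ball to it. Symmetrization and gluing of this kind are classical for drops resting on a wall and for partitions of a ball; compare \cite{BS} and \cite[Chapter 19]{Mag}. The spherical symmetral $E^*$ of a set $E$ is formed by replacing each slice $E\cap\partial B(0;\rho)$ with the cap of equal area centered at $\rho e_1$. We use the following result.

\begin{lemma}[Theorem 1.1 of Cagnetti, Perugini, and St\"oger \cite{CPS}]\label{lem:symm}
If $E\subseteq\R^d$ has finite volume and finite perimeter, then so does $E^*$. Moreover, $P(E^*;U)\le P(E;U)$ whenever $U=\{x:\|x\|\in I\}$ for a Borel set $I\subseteq(0,\infty)$.
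\end{lemma}

The set $F$ is a finite union of compact convex sets, and $\partial F\cap B^\circ\subseteq\Gamma$. Hence
\[
\lambda(F^*)=\ell(s),\qquad P(F^*;B^\circ)\le\cH(\Gamma).
\]
Almost every $u\in\partial B$ has $\dist(u,A)\ne1$, and for such $u$ we have $\ind_F(\rho u)\to\ind_\Sigma(u)$ as $\rho\uparrow1$. The angular radii of the slices of $F^*$ therefore converge. It follows that the inner trace of $F^*$ on $\partial B$ is the cap of area $\cH(\Sigma)$ centered at $e_1$.

For $s\le t<1$, consider the crescent $Q_t:=B(2te_1;1)\setminus B$. It has volume $\omega_d-\ell(t)$, and its perimeter outside $B$ is $\Omega_d-\sigma(t)$. Its outer trace on $\partial B$ is the cap of area $\sigma(t)$ centered at $e_1$. Let $G_t:=F^*\cup Q_t$. The perimeter of $G_t$ on $\partial B$ is the area of the symmetric difference of the two traces \cite[Theorem 3.84]{AFP}. Since the two caps are concentric,
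\begin{align}
\lambda(G_t)&=\omega_d+\ell(s)-\ell(t),\label{eq:volG}\\
P(G_t)&\le\cH(\Gamma)+|\cH(\Sigma)-\sigma(t)|+\Omega_d-\sigma(t).\label{eq:perG}
\end{align}

We claim that $\cH(\Sigma)\ge\sigma(s)$. Otherwise, choose $t$ slightly larger than $s$, so that $\cH(\Sigma)<\sigma(t)$ still holds. Then \eqref{eq:perG} and Proposition \ref{prop:reflect} give
\[
P(G_t)\le\Omega_d+\cH(\Gamma)-\cH(\Sigma)\le\Omega_d,
\]
whereas \eqref{eq:volG} gives $\lambda(G_t)>\omega_d$. This contradicts the isoperimetric inequality and proves the claim.

Now take $t=s$, so that $\lambda(G_s)=\omega_d$. The isoperimetric inequality, \eqref{eq:perG}, and the claim yield
\[
\Omega_d\le P(G_s)\le\cH(\Gamma)+\cH(\Sigma)+\Omega_d-2\sigma(s).\qedhere
\]
\end{proof}

We can now bound the contribution of one new center to the deficit \eqref{eq:deficit}.

\begin{proposition}\label{prop:step}
Let $A$ be finite, let $o\notin A$, and put $v:=N_{A\cup\{o\}}-N_A$. If $K=B$, then $\D v(r)\ge g(v(r))$ for all $r>0$. For every $K$, we have $\D v(r)\ge h(v(r))$ for all $r>0$.
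\end{proposition}

\begin{proof}
After translating and scaling, we may take $o=0$ and $r=1$. Let $K=B$, and let $F$ and $s$ be as in Proposition \ref{prop:lens}. Since $v(R)=1-\lambda(A_R\cap RB)/(\omega_dR^d)$, we have $v(1)=\phi(s)$. Lemma \ref{lem:finite} and Proposition \ref{prop:lens} give
\begin{equation}\label{eq:step}
\omega_d\,\D v(1)=\cH(\Gamma)+\cH(\Sigma)-d\lambda(F)\ge2\sigma(s)-d\,\ell(s).
\end{equation}
The right side equals $\omega_ds\phi'(s)=\omega_dg(v(1))$. Indeed, both vanish for $s=0$. For $s>0$, apply \eqref{eq:step} to a single point at distance $2s$ from the origin. In that case equality holds, and $v(R)=\phi(s/R)$ for $R\ge1$.

For general $K$, let $F_R:=K\cap(R^{-1}A\oplus K)$ and $w(R):=\lambda(F_R)/\lambda(K)=1-v(R)$. If $w(1)=0$, then $\D v(1)\ge0=h(1)$. Otherwise, for $R>1$, convexity of $K$ gives
\[
R^{-1}F_1\oplus(1-R^{-1})K\subseteq F_R .
\]
By the Brunn--Minkowski inequality, $w(R)\ge\big(R^{-1}w(1)^{1/d}+1-R^{-1}\big)^d$. The two sides agree at $R=1$, and differentiating the right side there gives $\D v(1)\ge d\big(w(1)^{1-1/d}-w(1)\big)$.
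\end{proof}

Call a finite or infinite sequence $a_1,a_2,\dots$ of distinct points of $A$ a \emph{listing} of $A$ if it is dense in $A$. Any finite sequence of distinct points of $A$ extends to a listing. The \emph{increments} of a listing are
\[
v_j(r):=\frac{\lambda\big((a_j+rK)\setminus\bigcup_{i<j}(a_i+rK)\big)}{\lambda(rK)}\in[0,1].
\]

\begin{proposition}\label{prop:sum}
Let $A$ be compact. Take $f=g$ and $K=B$, or $f=h$ and any $K$. Then $N_A$ is continuous and nonincreasing, and every listing satisfies
\[
N_A(r)=\sum_jv_j(r),\qquad \D N_A(r)\ge\sum_jf(v_j(r))\ge f(N_A(r)).
\]
The last inequality is strict if at least two of the numbers $v_j(r)$ lie in $(0,1)$.
\end{proposition}

\begin{proof}
Each $v_j$ is continuous and satisfies $\D v_j\ge f(v_j)\ge0$. This is Proposition \ref{prop:step} for $j\ge2$, and it is trivial for $v_1\equiv1$. So each $v_j$ is nonincreasing, and so is $\widetilde N:=\sum_jv_j$. For $R>r$, density gives $A\oplus rK\subseteq\bigcup_j(a_j+RK)$. Hence
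\[
\widetilde N(r)\le N_A(r)\le(R/r)^d\widetilde N(R)\le(R/r)^d\widetilde N(r).
\]
This shows that $N_A=\widetilde N$ and that $N_A$ is continuous.

For each $n$ the tail $\sum_{j>n}v_j$ is nonincreasing, so superadditivity gives $\D N_A\ge\sum_{j\le n}f(v_j)$. Let $n\to\infty$. The resulting series converges, because $\D N_A\le dN_A$ by \eqref{eq:deficit}. The remaining claims follow from Lemma \ref{lem:subadd} and the continuity of $f$. For strictness, first combine two increments that lie in $(0,1)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $r>0$, and let $A\subseteq\R^d$ be nonempty and compact with $\lambda(A_r)=V$. Then
\begin{equation}\label{eq:main}
\lambda(\partial A_r)\le\frac{dV}r-\omega_dr^{d-1}\,g\Big(\frac V{\omega_dr^d}\Big).
\end{equation}
Equality holds if and only if $A$ is $r$-standard. In particular, the bound is attained for every $V\ge\omega_dr^d$.
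\end{theorem}

\begin{proof}
By \eqref{eq:deficit}, inequality \eqref{eq:main} says that $\D N_A(r)\ge g(N_A(r))$. This is Proposition \ref{prop:sum}.

Let $A$ be $r$-standard. By Lemma \ref{lem:finite}, tangencies do not affect the surface area, so we may assume there are none. If there is no close pair, then $N_A$ is a constant integer near $r$. If the close pair has distance $2sr$, then $N_A(R)=|A|-1+\phi(sr/R)$ near $r$. In both cases $\D N_A(r)=g(N_A(r))$. Varying $|A|$ and $s$ produces every value $N_A(r)\ge1$.

Suppose now that $A$ has two close pairs. It suffices to find a listing with two increments in $(0,1)$.

If some point $a$ belongs to two close pairs $\{a,b\}$ and $\{a,c\}$, begin the listing with $a,b,c$. Then $0<v_2(r)<1$ and $v_3(r)<1$. Each of $B(a;r)$ and $B(b;r)$ meets $\partial B(c;r)$ in a cap strictly smaller than a hemisphere. These two closed balls therefore fail to cover $B(c;r)$, and $v_3(r)>0$.

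Otherwise, all close pairs are disjoint. Take two of them, $\{a,b\}$ and $\{a',b'\}$, and begin the listing with $a,b,a',b'$. There is no other close pair among these four points, so $v_2(r)$ and $v_4(r)$ lie in $(0,1)$.
\end{proof}

\begin{remark}
Since $g'\le1$, the right side of \eqref{eq:main} is strictly increasing in $V$. The theorem can therefore be read as a lower bound on $V$ in terms of $S=\lambda(\partial A_r)$. Let $r=1$. For $d=2$, a standard set with $k+1$ points and $s=\sin\beta$ has $V=\pi k+2\beta+\sin2\beta$ and $S=2\pi k+4\beta$, which gives \eqref{eq:plane}. For $d=3$ one obtains
\[
3V\ge S+2\pi s(1-s^2),\qquad\text{where $s$ is the fractional part of }S/(4\pi).
\]
\end{remark}

Keeping the whole sum in Proposition \ref{prop:sum} gives the stability theorem.

\begin{theorem}\label{thm:stable}
Let $c_d:=2g(1/2)$. For every nonempty compact $A\subseteq\R^d$ and every $r>0$, there are points $a_1,\dots,a_k\in A$ such that
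\[
d\,\lambda(A_r)-r\,\lambda(\partial A_r)\ge c_d\int_{\R^d}\Big|\ind_{A_r}-\sum_{j=1}^k\ind_{B(a_j;r)}\Big|\,dx .
\]
The constant $c_d$ is the largest possible, even if the centers may be chosen outside $A$. It satisfies $c_d\ge\log2$.
\end{theorem}

\begin{proof}
Choose points of $A$ one at a time, each with increment at least $1/2$, for as long as possible. The volume is finite, so this stops at some $a_k$. Extend the sequence to a listing. Then $v_j(r)<1/2$ for $j>k$, because earlier balls can only reduce an increment. Splitting the integral into its parts on and off $\bigcup_{j\le k}B(a_j;r)$ shows that it equals
\[
\omega_dr^d\Big(\sum_{j\le k}(1-v_j(r))+\sum_{j>k}v_j(r)\Big)=\omega_dr^d\sum_j\min\{v_j(r),1-v_j(r)\}.
\]
By concavity, $g(v)\ge c_d\min\{v,1-v\}$ on $[0,1]$. Proposition \ref{prop:sum} and \eqref{eq:deficit} now give the inequality.

For a two-point set with $N_A(r)=3/2$, the left side is $c_d\omega_dr^d/2$. The integral is at least $|3/2-k|\,\omega_dr^d\ge\omega_dr^d/2$ for any $k$ balls, so $c_d$ is optimal.

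Finally, $\phi'$ is log-concave, and hence so is its tail integral $1-\phi$. Thus $\psi:=-\log(1-\phi)$ is convex with $\psi(0)=0$, which gives $s\psi'(s)\ge\psi(s)$. At the point where $\phi(s)=1/2$, this reads $c_d\ge\log2$.
\end{proof}

\begin{theorem}\label{thm:cube}
Let $K$ be a convex body with the origin in its interior, let $A$ be nonempty and compact, and put $N=\lambda(A\oplus rK)/\lambda(rK)$. Then
\[
\lambda_K(\partial(A\oplus rK))\le d\,\lambda(K)\,r^{d-1}\Big(\lceil N\rceil-\big(\lceil N\rceil-N\big)^{1-1/d}\Big).
\]
For $K=C$, the bound is attained for every $N\ge1$.
\end{theorem}

\begin{proof}
Put $w=\lceil N\rceil-N$, so that $h(N)=d(w^{1-1/d}-w)$. By \eqref{eq:deficit}, the bound is the inequality $\D N_A(r)\ge h(N)$ of Proposition \ref{prop:sum}. If $w=0$, it is attained by $N$ widely separated points. Otherwise let $\theta=1-w^{1/d}$, and take the points $0$ and $2r\theta(1,\dots,1)$ together with $\lceil N\rceil-2$ points far from these and from each other. For $K=C$ and $R$ near $r$ we have $N_A(R)=\lceil N\rceil-(1-\theta r/R)^d$. Hence $N_A(r)=N$ and $\D N_A(r)=d\theta w^{1-1/d}=h(N)$.
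\end{proof}

\section{Exact reverse spherical and hyperbolic isoperimetric inequalities}\label{sec:curved}

Let $M$ be the unit sphere $\mathbb S^d$, of curvature $\kappa=1$, or hyperbolic space $\mathbb H^d$, of curvature $\kappa=-1$. On the sphere, all radii are assumed to be less than $\pi/2$. In this section $\lambda$ is Riemannian volume, $A_r=\{x:\dist(x,A)\le r\}$, and $\lambda(\partial A_r)$ is the upper right derivative of $\lambda(A_r)$, as in \eqref{eq:area}.

Let $b(r)$ be the volume of a ball of radius $r$, so that $b'(r)$ is its surface area. For $0\le t\le r$, consider two such balls with centers $2t$ apart. Let $\ell_r(t)$ be the volume of their intersection and $2\sigma_r(t)$ its surface area.

\begin{theorem}\label{thm:curved}
Let $d\ge2$, and let $A\subseteq M$ be nonempty and compact. Write $\lambda(A_r)=n\,b(r)-\ell_r(t)$, where $n$ is an integer and $0<t\le r$. Then
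\[
\lambda(\partial A_r)\le n\,b'(r)-2\sigma_r(t),
\]
with equality if and only if $A$ is $r$-standard.
\end{theorem}

\begin{proof}
Lemma \ref{lem:finite} holds in $M$, at every radius, with the same proof in geodesic polar coordinates. We verify the three other ingredients of Section \ref{sec:euclid} that used Euclidean geometry. Let $\sn,\cs,\tn$ denote $\sin,\cos,\tan$ if $\kappa=1$, and $\sinh,\cosh,\tanh$ if $\kappa=-1$. The sets $\Gamma$, $\Sigma$ and $F$ are now defined with radius $r$ and a center $o\notin A$.

\emph{Reflection.} Realize $M$ in $\R^{d+1}$ as the unit sphere, or as the upper hyperboloid of a Lorentz form, with $\langle x,x\rangle=\kappa$. Then $\langle x,y\rangle=\kappa\cs(\dist(x,y))$ is a strictly decreasing function of distance. In particular, $\langle x-y,x-y\rangle>0$ for distinct points of $M$. Put
\[
f_a(x):=\langle x,a-o\rangle,\qquad R_ax:=x-\frac{2f_a(x)}{\langle a-o,a-o\rangle}(a-o).
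\]
The map $R_a$ is an isometry of $M$ exchanging $o$ and $a$. We have $f_a(x)>0$ exactly when $x$ is closer to $a$ than to $o$, and $f_{a'}(x)\le f_a(x)$ exactly when $\dist(x,a')\ge\dist(x,a)$. If two reflected pieces $R_a\Gamma_a$ and $R_{a'}\Gamma_{a'}$ meet, the computation in the B-Puzzle gives $\langle a-a',a-a'\rangle\le0$, so $a=a'$. Thus $\cH(\Gamma)\le\cH(\Sigma)$.

\emph{Comparison with a lens.} In stereographic or Poincar\'e coordinates centered at $o$, volume and perimeter are the Euclidean ones with radial weights. Lemma \ref{lem:symm} holds on every radial Borel set, so it holds with any nonnegative radial weight. Symmetrization therefore preserves the volume of $F$ and does not increase its perimeter in the interior of $B(o;r)$. If $\lambda(F)=\ell_r(s)$, we obtain \eqref{eq:volG} and \eqref{eq:perG} with $b(r),b'(r),\ell_r,\sigma_r$ in place of $\omega_d,\Omega_d,\ell,\sigma$.

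The isoperimetric inequality in $M$ states that a set of volume $b(\rho)$ has perimeter at least $b'(\rho)$; see \cite[\S10]{BZ}. The function $b'$ is strictly increasing near $r$, and the proof of Proposition \ref{prop:lens} uses only volumes equal to or slightly above $b(r)$. That proof therefore gives $\cH(\Gamma)+\cH(\Sigma)\ge2\sigma_r(s)$.

\emph{Concavity.} Fix $r$ and let $0<t<r$. Let $\alpha\in(0,\pi/2)$ be the angular radius of a cap of the lens, seen from the center of its ball. Let $\varrho$ be the radius of the totally geodesic disc spanned by the rim. The right-triangle formulas are
\[
\sn\varrho=\sn r\,\sin\alpha,\qquad \tn t=\tn r\,\cos\alpha .
\]
Half of the lens is the part of a ball beyond a hyperplane at distance $t$ from its center. In Fermi coordinates about the axis, the metric is $d\rho^2+\cs^2\!\rho\,dt^2+\sn^2\!\rho\,d\theta^2$. Hence
\[
-\ell_r'(t)=2(d-1)\omega_{d-1}\int_0^\varrho\cs\rho\,\sn^{d-2}\!\rho\,d\rho=2\omega_{d-1}(\sn r\,\sin\alpha)^{d-1}.
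\]
We also have
\[
\sigma_r(t)=(d-1)\omega_{d-1}\sn^{d-1}\!r\int_0^\alpha\sin^{d-2}\!\beta\,d\beta,\qquad
-\alpha'(t)=\frac{1+\kappa\tn^2\!r\,\cos^2\!\alpha}{\tn r\,\sin\alpha}.
\]
Combining these formulas,
\[
\frac{2\sigma_r'(t)}{\ell_r'(t)}=\frac{d-1}{\tn r}\Big(1+\frac{\cot^2\alpha}{\cs^2r}\Big).
\]
The right side strictly decreases as $\alpha$, and with it $\ell_r$, increases. So $\sigma_r$ is a strictly concave function of $\ell_r$.

To conclude, define a $1$-periodic function $g_r$ by
\[
g_r\Big(1-\frac{\ell_r(t)}{b(r)}\Big):=\frac r{b(r)}\Big(2\sigma_r(t)-\frac{b'(r)}{b(r)}\,\ell_r(t)\Big),\qquad0\le t\le r .
\]
It is continuous, vanishes at $0$ and $1$, and is strictly concave between them, so Lemma \ref{lem:subadd} applies to it. Put $N_A(r)=\lambda(A_r)/b(r)$. As in \eqref{eq:step}, the comparison with a lens gives $\D v(r)\ge g_r(v(r))\ge0$ for every increment $v$ and every radius $r$. The proof of Proposition \ref{prop:sum}, with $b(R)/b(r)$ in place of $(R/r)^d$, then yields
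\[
\frac r{b(r)}\Big(\frac{b'(r)}{b(r)}\lambda(A_r)-\lambda(\partial A_r)\Big)=\D N_A(r)\ge\sum_jg_r(v_j(r))\ge g_r(N_A(r)).
\]
Substituting $\lambda(A_r)=n\,b(r)-\ell_r(t)$ gives the stated bound. Standard sets attain it by Lemma \ref{lem:finite}. For other sets the last inequality is strict, for the listings chosen in the proof of Theorem \ref{thm:main}. That argument needs only $\alpha<\pi/2$.
\end{proof}

\begin{remark}
In $\mathbb H^d$ the bound is attained at every volume that is at least $b(r)$. On the sphere it holds at every volume, but it is attained only when there is room for a standard configuration.
\end{remark}

\section{Sharp reverse Brunn--Minkowski inequalities}\label{sec:bm}

We return to $\R^d$. Among sets of given volume, a ball has the smallest neighborhoods of every width. Integrating Theorem \ref{thm:main} identifies parallel sets with the largest neighborhoods.

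\subsection{Upper bounds for $\lambda(A_r\oplus tB)$}

\begin{theorem}\label{thm:growth}
Let $k\ge1$ be an integer and let $0\le s<1$. If $\lambda(A_r)\le\omega_dr^d\,(k+\phi(s))$, then for all $R\ge r$,
\[
\lambda(A_R)\le\omega_dR^d\Big(k+\phi\Big(\frac{sr}R\Big)\Big).
\]
Equality holds for $k+1$ points with one distance equal to $2sr$ and all other distances at least $2R$, where two of the points coincide if $s=0$.
\end{theorem}

\begin{proof}
We may assume $N_A(R)>k$. By monotonicity, $N_A$ then takes values in $(k,k+1)$ on $[r,R]$. Write $N_A(t)=k+\phi(u(t))$, where $u$ is continuous, $0<u<1$, and $u(r)\le s$. Theorem \ref{thm:main} gives
\[
\phi'(u)\,\D u=\D N_A\ge u\,\phi'(u),
\]
so $\D u\ge u$. The continuous function $U(t):=tu(t)$ therefore satisfies $\D U(t)=t\,(\D u(t)-u(t))\ge0$ on $[r,R)$. Hence $Ru(R)\le ru(r)\le sr$, which is the claim. The equality statement follows from the definition of $\phi$.
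\end{proof}

Kneser's monotonicity gives this bound with $\phi(s)$ in place of $\phi(sr/R)$. Theorem \ref{thm:growth} shows that the fractional part must decay, and it gives the exact worst rate.

\subsection{Upper bounds for $\lambda(A_r\oplus A'_r)$}

Jog \cite{Jog} proved the next inequality with $2^{4d}$ in place of $2^d$, and observed that well-separated finite sets give the ratio $2^d$. We record that his example is extremal. The proof needs only the monotonicity of $N_A$, together with a convolution argument in the manner of Rogers and Shephard \cite{RS}.

\begin{theorem}\label{thm:bm}
For nonempty compact sets $A,A'\subseteq\R^d$ and $r>0$,
\[
\lambda(A_r\oplus A'_r)\le\frac{2^d}{\omega_dr^d}\,\lambda(A_r)\,\lambda(A'_r).
\]
\end{theorem}

\begin{proof}
Take $r=1$ and put $E=A\oplus A'$. For $a\in A$ and $a'\in A'$, the set $A_1\cap(z-A'_1)$ contains the lens $B(a;1)\cap B(z-a';1)$. Integrating over $z$ gives
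\[
\lambda(A_1)\lambda(A_1')\ge\int_{E_2}\ell\Big(\frac{\dist(z,E)}2\Big)dz=\int_0^1-\ell'(t)\,\lambda(E_{2t})\,dt\ge N_E(2)\int_0^1-\ell'(t)\,\omega_d(2t)^d\,dt .
\]
For $A=A'=\{0\}$ both inequalities are equalities, so the last integral is $\omega_d^2$. It remains to note that $\lambda(A_1\oplus A'_1)=\lambda(E_2)=2^d\omega_dN_E(2)$.
\end{proof}

\section{Application to hypothesis testing}\label{sec:test}

Let $A\subseteq\R^m$ be finite, with $m\ge1$. A uniformly random point of $A$ is observed after adding Gaussian noise of covariance $\tau^2I$, whose density we denote by $\gamma_\tau$. The optimal test recovers the point with probability $W_A(\tau)/|A|$, where
\[
W_A(\tau):=\int_{\R^m}\max_{a\in A}\gamma_\tau(x-a)\,dx .
\]
Thus $W_A$ is the factor by which the observation improves on a blind guess. Its logarithm is the maximal leakage of the channel \cite{IWK}. Up to scaling, $W_A$ is also the Wills functional of $A$; see Mourtada \cite{Mou} for its role in universal coding and its dependence on the noise. Adding noise cannot increase $W_A$. The next theorem says how much it must decrease. Let $\eta(s):=\mathbb P(|Z|\le s)$ for a standard normal variable $Z$.

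\begin{theorem}\label{thm:test}
Let $k\ge1$ be an integer and let $s\ge0$. If $W_A(\tau)\le k+\eta(s)$, then
\[
W_A(T)\le k+\eta(s\tau/T)\qquad\text{for all }T\ge\tau .
\]
The bound is best possible for all $k,s,\tau,T$ and $m$.
\end{theorem}

\begin{proof}
We use the classical approximation of a Gaussian by marginals of balls. Regard $A$ as a subset of $\R^d$ with $d>m$, and write $N^{(d)}_A$ and $\phi_d$ to show the dimension. Let $p_d$ be the density of the first $m$ coordinates of a uniform point of $B(0;\tau\sqrt d)$. Over a point of $\R^m$, the fibers of the balls centered in $A$ are concentric, so their union is the largest of them. Hence
\[
N_A^{(d)}(\tau\sqrt d)=\int_{\R^m}\max_{a\in A}p_d(x-a)\,dx .
\]
The density $p_d$ is proportional to $(1-\|x\|^2/(\tau^2d))_+^{(d-m)/2}$. It converges to $\gamma_\tau$ pointwise, and so in $L^1$ by Scheff\'e's lemma. Since $A$ is finite, $N_A^{(d)}(\tau\sqrt d)\to W_A(\tau)$. In the same way, $\phi_d(s/\sqrt d)\to\eta(s)$.

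Fix $s'>s$. For large $d$ we have $N_A^{(d)}(\tau\sqrt d)\le k+\phi_d(s'/\sqrt d)$, so Theorem \ref{thm:growth} gives
\[
N_A^{(d)}(T\sqrt d)\le k+\phi_d\Big(\frac{s'\tau}{T\sqrt d}\Big).
\]
Let $d\to\infty$ and then $s'\downarrow s$.

For sharpness, take two points at distance $2s\tau$ (one point if $s=0$) and $k-1$ further points. The hypothesis holds, because each further point adds at most $1$ to $W_A$. As the further points move away from the pair and from each other, $W_A(T)$ tends to $k+\eta(s\tau/T)$.
\end{proof}

\begin{remark}
The case $k=1$ has a simple reading. If a signal set leaks less than one bit, then its leakage at every higher noise level is at most that of the binary signal with the same initial leakage. No bound on the size, power or dimension of the signal set is needed.
\end{remark}

\section{Conclusion and open problems}\label{sec:end}

A union of equal balls has the most surface area when all of its overlap is concentrated in a single pair. Two facts are responsible: a lens is the cheapest way to lose a given volume, and the cost of a lens is concave in its volume. Theorems \ref{thm:main} and \ref{thm:cube} give the same picture for balls and cubes, although the bounds on the covered region have different proofs.

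\begin{openproblem}
For an arbitrary convex body $K$, is the largest $K$-surface area at a given volume attained by translates of $rK$ among which at most one pair overlaps?
\end{openproblem}

Theorem \ref{thm:bm} is attained when both volumes are integer multiples of $\omega_dr^d$, just as \eqref{eq:linear} is.

\begin{openproblem}
What is the maximum of $\lambda(A_r\oplus A'_r)$ for arbitrary prescribed values of $\lambda(A_r)$ and $\lambda(A'_r)$? Is it attained by two standard sets?
\end{openproblem}

\end{document}
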